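# Delay-Blind State-Feedback Stabilization of Uncertain LTI/LPV Systems with a Time-Varying State Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain LTI/LPV systems with one bounded time-varying state delay are considered, the full state being measured up to noise. Suppose that such a system can be exponentially stabilized by some causal controller which knows the delay exactly. It is shown that it can then be stabilized, at any smaller rate and with a finite $\mathcal L_2$-gain, by a nonlinear controller which never measures the delay. This holds for LTI systems under arbitrary bounds on the delay derivative, and for LPV systems when the derivative is bounded on at most one side. Under every pair of finite nonzero bounds, it fails for some LPV system. For a known plant starting at rest, with a one-sided bound, exact state measurements and bounded disturbances, a scalar relay estimator also reproduces exact-memory trajectories to any accuracy over an infinite horizon. The optimal $\mathcal L_2$-gain, in contrast, may be arbitrarily larger when the delay is not measured.

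## 1. Introduction

Controllers for time-delay systems often reproduce the delay of the plant, as in $u(t)=K_0x(t)+K_hx(t-h(t))$. These *exact-memory* controllers lead to convex synthesis conditions and to good performance, and they remain the basis of recent designs for LPV systems [13]. They need the current value of the delay, which is seldom available.

Briat, Sename and Lafay [3] addressed this difficulty with *$\delta$-memory resilient* controllers, whose delay may differ from that of the plant by at most $\delta$. Their LMI conditions connect the exact-memory case $\delta=0$ to the case of an unknown delay. In their example, the delayed gain almost vanishes as $\delta$ grows. Since the conditions are only sufficient and the controller structure is fixed, a basic question is left open: can a system be stabilizable when its delay is known, and by no controller when it is not?

The main contribution of this paper is an answer for linear systems with one state delay and a measured state.

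- For LTI systems the answer is no, whatever the bounds on $\dot h$. For LPV systems it is also no if $\dot h$ is bounded on at most one side, which includes the class $\dot h\le\mu<1$ of [3]. In both cases the supremum of the achievable decay rates is unchanged (Theorem 4.1).
- For LPV systems with $-\nu\le\dot h\le\mu$ and $0<\nu,\mu<\infty$, the answer is yes (Proposition 5.1).
- For a known plant starting at rest, with a one-sided bound and no measurement noise, the optimal peak of an output $Cx+Du$ under bounded disturbances does not depend on whether the delay is known (Theorem 4.2). The same statement is false for the $\mathcal L_2$-gain (Proposition 5.2).

The positive results use no Lyapunov-Krasovskii functional and assume no excitation. The delay may be long and may vary quickly. The key observation is that the delay need not be identified. It is enough to produce, in real time, *some admissible delay that explains the measurements*. Under a one-sided bound a relay does this, because a large residual proves that the estimate can safely be moved in the unconstrained direction.

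Several earlier results are close. For an unknown *constant* input delay, LTI controllers have a finite margin on exponentially unstable plants [9], whereas periodic [10] and adaptive [2] controllers tolerate arbitrarily large intervals. The recent work [14] treats nilpotent plants with constant input or measurement delays, and a single integrator with a fast-varying measurement delay. For unknown state delays, sufficient conditions have been derived by adapting the implemented delay [4] and by small-gain arguments [12]. The sliding-mode estimators of [5, 15] are also of relay type, but they seek the true delay, which must then be identifiable. To the best of my knowledge, no equivalence between the known and unknown cases was available for rate-bounded time-varying delays.

Some ingredients are borrowed. Steering a plant along a simulated model goes back to positional differential games and dynamic inversion [8, 11], and the case without any rate bound is treated below by that classical argument. A delay-free counterpart of that case is Blanchini's equivalence between gain-scheduled and robust state feedback [1]. Consistent models replace identified ones in [7]. The switching logic for the uncertain parameter follows the idea of [6].

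The goal is to settle what can be achieved, and no new numerical stabilizability test is proposed. The controllers are nonlinear, and the constants in Theorem 4.1 may be large.

The Euclidean norm is $|\cdot|$, and $\|f\|_J:=\sup_J|f|$. For a scalar function, $\operatorname{osc}_Jf:=\sup_Jf-\inf_Jf$. For a delay $d$ and a signal $x$, we write $x_d(t):=x(t-d(t))$. The letter $c$ denotes constants that may change from line to line.

Section 2 states the problem and Section 3 gives two estimation lemmas. Section 4 contains the stabilization and performance results. Section 5 shows their limits through two examples.

## 2. Definitions and Objectives

Consider the system

$$
\begin{aligned}
\dot x&=A(\lambda,\rho)x+A_h(\lambda,\rho)x_h+B(\lambda,\rho)u+E(\lambda,\rho)w,\\
z&=C(\lambda,\rho)x+C_h(\lambda,\rho)x_h+D(\lambda,\rho)u+F(\lambda,\rho)w,\\
y&=x+v,\qquad x=\phi\ \text{ on }[-h_M,0],
\end{aligned}\tag{1}
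$$

where $x(t)\in\mathbb R^n$ and $0<h_M<\infty$. The initial function $\phi$, whose supremum norm is $\|\phi\|$, and the noise $v$ are continuous. The disturbance $w$ is locally integrable.

The unknown constant $\lambda$ belongs to a compact metric space $\Lambda$, for instance a simplex. The measured parameter $\rho$ belongs to a set $\mathscr P$ of functions from $\mathbb R_+$ to a compact set $U_\rho\subset\mathbb R^{N_p}$. These functions have a common Lipschitz constant, and $\mathscr P$ is invariant under forward time shifts. The matrices are continuous in $(\lambda,\rho)$ and Lipschitz in $\rho$. We let $a\ge1$ bound the norms of $A,A_h,B,E$. The system is called *LTI* if $A,A_h,B$ do not depend on $\rho$.

For known bounds $\nu,\mu\in[0,\infty]$, the delay belongs to

$$
\mathscr H=\mathscr H(\nu,\mu):=\{h:\mathbb R_+\to[0,h_M]\ \text{locally absolutely continuous},\ -\nu\le\dot h\le\mu\ \text{a.e.}\}.
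$$

The class of [3] corresponds to $\nu=\infty$ and $\mu<1$. A map between signals is *causal* if its value at time $t$ depends only on its arguments up to time $t$. All feedback loops are required to have a unique solution on each interval $[0,t]$.

**Definition 2.1.** Let $\alpha>0$. System (1) is **$\alpha$-stabilizable with exact memory** if each $\lambda$ admits a constant $M$ with the following property. For every $\phi$ there is a causal map $U_\phi$, from $\mathscr P\times\mathscr H$ to measurable inputs, such that the solution with $u=U_\phi(\rho,h)$ and $w=0$ satisfies

$$
|x(t)|+|u(t)|\le Me^{-\alpha t}\|\phi\|,\qquad t\ge0. \tag{2}
$$

This requirement is weak. The maps $U_\phi$ may use $\lambda$ and the whole past of $h$, and they need not be linear, continuous or robust. Any exponentially stabilizing exact-memory law with uniform constants provides them.

**Definition 2.2.** A **delay-blind controller** is a causal map $(y,\rho)\mapsto u$, where $y$ is observed from time $-h_M$. It is **robustly $\beta$-stabilizing** if, for some $c$ and all $\lambda,\rho,h,\phi,w,v$ and $t\ge0$,

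$$
|x(t)|+|u(t)|\le c\Big(e^{-\beta t}\|\phi\|+\int_0^te^{-\beta(t-s)}|w(s)|\,ds+\sup_{-h_M\le s\le t}e^{-\beta(t-s)}|v(s)|\Big). \tag{3}
$$

Such a controller uses no reading of the delay, so it is $\delta$-memory resilient for every $\delta$.

**Problem 2.1.** Determine

1. when stabilizability with exact memory implies the existence of a robustly stabilizing delay-blind controller;
2. whether the performance attainable with exact memory can be kept.

## 3. Control Oriented Delay Estimation Results

### 3.1. A Relay Estimator for One-Sided Rate Bounds

Let $\mu<\infty$, $L>0$, $\sigma\ge0$ and $\tau\in(0,1]$. Set $\kappa=\tau^{-1/2}$, $t_k=k\tau$ and $I_k=[t_k,t_{k+1}]$. At time $t_{k+1}$ the estimator receives a residual $e_k\ge0$, which will measure how poorly its estimate $d$ explained the data on $I_k$. Step $k$ is an *alarm* if

$$
e_k>\sigma+2L(\kappa+\mu)\tau .
$$

The estimate starts from $d(0)=h_M$ and is defined on $I_k$ by

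$$
d(t)=\begin{cases}\max\{0,\ d(t_k)-\kappa(t-t_k)\}&\text{if }k\ge1\text{ and step }k-1\text{ is an alarm},\\ \min\{h_M,\ d(t_k)+\mu(t-t_k)\}&\text{otherwise.}\end{cases}\tag{4}
$$

Whatever the residuals are, $d$ belongs to $\mathscr H(\infty,\mu)$ and its values on $I_k$ are known at time $t_k$.

**Lemma 3.1.** *Let $h\in\mathscr H(\infty,\mu)$ and suppose that*

$$
e_k\le\sigma+L\|d-h\|_{I_k}\qquad\text{for }0\le k<N. \tag{5}
$$

*Then $d\ge h$ on $[0,t_N]$. Moreover, for $0\le i<j\le N$,*

$$
\tau\sum_{k=i}^{j-1}e_k\le\sigma(t_j-t_i)+c_*L\sqrt\tau\,(1+t_j-t_i), \tag{6}
$$

*where $c_*=2(1+\mu)+h_M(1+h_M+\mu)$.*

*Proof.* We have $d(0)\ge h(0)$. Assume that $d\ge h$ on $[0,t_k]$, with $k<N$. If the second line of (4) applies, then $d\ge h$ on $I_k$, because $h\le h_M$ and $\dot h\le\mu$.

If step $k-1$ is an alarm, (5) gives $s\in I_{k-1}$ with $d(s)-h(s)>2(\kappa+\mu)\tau$. The difference $d-h$ decreases at rate at most $\kappa+\mu$, so $d>h\ge0$ on $I_k$. This completes the induction. It also shows that $d$ falls by exactly $\kappa\tau$ on the interval that follows an alarm.

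Let $m$ be the number of alarms among the steps $i,\dots,j-1$. At least $m-1$ of the resulting descents take place in $[t_i,t_j]$. Since $d$ stays in $[0,h_M]$ and rises at rate at most $\mu$,

$$
(m-1)\kappa\tau\le h_M+\mu(t_j-t_i),\qquad\text{hence}\qquad m\tau\le\sqrt\tau\,\big(1+h_M+\mu(t_j-t_i)\big).
$$

At an alarm $e_k\le\sigma+Lh_M$. At any other step $e_k\le\sigma+2L(1+\mu)\sqrt\tau$. Summation gives (6). $\square$

The estimate may remain far from $h$. Only the residual is made small, on average. For the class $\mathscr H(\nu,\infty)$ with $\nu<\infty$, the construction is applied to $h_M-h$ and $h_M-d$. This leaves (5) unchanged and gives (6) with $\nu$ in place of $\mu$. Both versions are called *the relay estimator*.

### 3.2. A Probing Signal for Two-Sided Rate Bounds

When both bounds are finite, fast corrections of $d$ are not admissible. The delayed signal will then be marked with a small probe that makes the delay identifiable. Note that $t-h(t)$ may stop or run backwards if $\mu\ge1$.

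**Lemma 3.2.** *Let $\nu,\mu<\infty$, $T\ge2h_M+2$, $L\ge1$ and $\varepsilon\in(0,1)$. There exist $\sigma>0$ and a smooth function $p$, supported in $(0,T+1)$ and with $|p|\le2\varepsilon$, having the following property. Let $\chi:[0,T]\to\mathbb R$ be $L$-Lipschitz, $f=\chi+p$, $h,h'\in\mathscr H$ and $t\in[2h_M+2,T]$. Then*

$$
\|f_h-f_{h'}\|_{[h_M+1,\,t]}\le\sigma\quad\Longrightarrow\quad|h(t)-h'(t)|\le3\varepsilon .
$$

*Proof.* Set $V=1+\max(\nu,\mu)$, $L_1=(1+2\pi)L$, $a_0=\varepsilon/(8T)$ and $\sigma=a_0\varepsilon/4$. Choose $\tau_0>0$ and then $\Omega>0$ so that

$$
(4a_0+2L_1)V\tau_0\le a_0\varepsilon,\qquad\Big(\frac T{\tau_0}+1\Big)\frac{2\pi}\Omega\le\frac\varepsilon{8L_1}.
$$

On $[1,T]$ let

$$
p(s)=\varepsilon\sin(2\pi Ls/\varepsilon)+a_0s\cos(\Omega s),
$$

and cut this function off smoothly outside $[1,T]$.

The function $m(s)=\chi(s)+\varepsilon\sin(2\pi Ls/\varepsilon)$ is $L_1$-Lipschitz. Over one period of the sine, which has length $\varepsilon/L\le\varepsilon$, its oscillation is at least $2\varepsilon-\varepsilon$. Since $|f-m|\le\varepsilon/8$ on $[1,T]$,

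$$
\operatorname{osc}f\ge3\varepsilon/4\quad\text{on every subinterval of }[1,T]\text{ of length }\varepsilon. \tag{7}
$$

Let $\theta_1,\theta_2$ be the functions $s-h(s)$ and $s-h'(s)$, in either order. They are $V$-Lipschitz and map $[h_M+1,t]$ into $[1,T]$. Let $J\subset[h_M+1,t]$ be a compact interval on which $\theta_2-\theta_1\ge\varepsilon$. We claim that both functions have oscillation less than $\varepsilon$ on $J$.

Take a compact interval $J'\subset J$ of length at most $\tau_0$, and $s\in J'$. Then

$$
\operatorname{osc}_{J'}f\circ\theta_1\le2a_0(\theta_1(s)+V\tau_0)+L_1V\tau_0 .
$$

If $\theta_2(J')$ had length at least $2\pi/\Omega$, it would contain a maximum and a minimum of the cosine. This would give

$$
\operatorname{osc}_{J'}f\circ\theta_2\ge2a_0(\theta_2(s)-V\tau_0)-L_1V\tau_0 .
$$

The two oscillations would differ by at least $a_0\varepsilon>2\sigma$, contrary to the hypothesis. Covering $J$ by such intervals therefore yields $\operatorname{osc}_J\theta_2\le\varepsilon/(8L_1)$. Consequently

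$$
\operatorname{osc}_Jf\circ\theta_1\le\operatorname{osc}_Jf\circ\theta_2+2\sigma\le\varepsilon/8+\varepsilon/4+2\sigma<3\varepsilon/4,
$$

and (7) gives $\operatorname{osc}_J\theta_1<\varepsilon$. The claim is proved.

Since $s-h_M\le\theta_1(s)\le s$, the length of $J$ is less than $h_M+1$. Suppose now that $|h(t)-h'(t)|>\varepsilon$, and take the largest such $J$ ending at $t$. It cannot reach $h_M+1$, so $\theta_2-\theta_1=\varepsilon$ at its left endpoint. By the claim, the difference at $t$ is at most $3\varepsilon$. $\square$

## 4. Delay-Blind Stabilization by State-Feedback

### 4.1. Robust Stabilization without Delay Measurement

The main result can now be stated.

**Theorem 4.1.** *Assume that at least one of the following conditions holds:*

*(a) $\nu=\infty$ or $\mu=\infty$;*

*(b) system (1) is LTI.*

*If (1) is $\alpha$-stabilizable with exact memory, then for every $\beta\in(0,\alpha)$ there is a robustly $\beta$-stabilizing delay-blind controller. For $\phi=0$ and $v=0$, the closed loop has a finite $\mathcal L_2$-gain from $w$ to $z$, uniformly over $\Lambda\times\mathscr P\times\mathscr H$.*

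*Proof.* See Appendix A. $\square$

The converse is immediate. For $w=v=0$ and fixed $\lambda,\phi$, the input generated by a controller satisfying (3) is a causal function of $(\rho,h)$ and satisfies (2) with rate $\beta$. Together with Proposition 5.1 below, this gives the following classification.

**Corollary 4.1.** *Under (a) or (b), the supremum of the achievable decay rates is the same with exact memory and with delay-blind control. For given $\nu,\mu\in(0,\infty]$, the two notions of stabilizability agree for all systems (1) if and only if $\max(\nu,\mu)=\infty$.*

**Remark 4.1.** Under (a) or (b), a system that can be exponentially stabilized with some uncertainty radius $\delta\ge0$ can be stabilized with every radius. Any limit on the radius found by a synthesis method is thus due to the method, the controller structure or the prescribed performance.

### 4.2. Recovery of Exact-Memory Trajectories

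Theorem 4.1 says little about transients. Under a one-sided bound and with bounded disturbances, entire closed-loop trajectories can be recovered.

In this subsection $\lambda$ is known, $\phi=0$, $v=0$ and $|w(t)|\le1$. A *full-information strategy* is a causal map $\mathcal K:(\rho,h,w)\mapsto u$ that keeps $|x|+|u|$ below some constant $R$, for all times and all admissible $(\rho,h,w)$.

**Theorem 4.2.** *In this setting, assume that exactly one of $\nu,\mu$ is finite and that (1) is $\alpha$-stabilizable with exact memory for some $\alpha>0$. Let $\mathcal K$ be a full-information strategy. There is a constant $c$ such that, for every small $\tau>0$, the following statements hold.*

1. *Some delay-blind controller generates, for each $(\rho,h,w)$, a delay $d\in\mathscr H$ and a disturbance $\hat w$ with $|\hat w|\le1$ such that*
$$
\sup_{t\ge0}\big(|x(t)-\hat x(t)|+|u(t)-\hat u(t)|\big)\le c\sqrt\tau . \tag{8}
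$$
*Here $(\hat x,\hat u)$ is the trajectory produced by $\mathcal K$ for $(\rho,d,\hat w)$.*

2. *Suppose that $\mathcal K$ is generated by a law $u=K_0(\rho)x+K_h(\rho)x_h$, with continuous gains, that achieves (2). Then the controller can be taken to be*
$$
u(t)=K_0(\rho)x(t)+K_h(\rho)x(t-d(t)),
$$
*with the same gains and with $d$ given by the relay estimator.*

*In particular, if $C_h=0$ and $F=0$, the infimum of the worst-case peak of $|z|$ is the same over full-information strategies and over delay-blind controllers that keep $x$ and $u$ uniformly bounded.*

*Proof.* Define

$$
r_k=x(t_{k+1})-x(t_k)-\int_{I_k}(Ax+A_hx_d+Bu),\qquad
e_k=\frac1\tau\min_{|\omega(\cdot)|\le1}\Big|r_k-\int_{I_k}E\omega\Big| .
$$

The minimum is attained by weak compactness. Let $\omega$ be a minimizer on each $[t_k,t_{k+1})$. Set $\hat w(t)=\omega(t-\tau)$ for $t\ge\tau$, and $\hat w=0$ before. Generate $d$ by the relay estimator with $\sigma=0$ and $L=a^2(2R+3)$.

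Both $d$ and $\hat w$ are available in real time, so the controller can simulate $(\hat x,\hat u)$. It applies $u=\hat u+\tilde u$, where $\tilde u$ is the output of a controller from Theorem 4.1, designed for $E=I$ and fed with $\zeta=x-\hat x$. We have

$$
\dot\zeta=A\zeta+A_h\zeta_d+B\tilde u+f,\qquad f:=A_h(x_h-x_d)+E(w-\hat w).
$$

Let $\xi(t)=\int_0^te^{-(t-s)}f(s)\,ds$, with $\xi=0$ for $t\le0$. Then $\zeta-\xi$ solves the plant equation with delay $d\in\mathscr H$, input $\tilde u$ and additive disturbance $(I+A)\xi+A_h\xi_d$. It is measured with noise $\xi$. Hence (3) gives a constant $c_2$, independent of $\tau$, such that

$$
|\zeta(t)|+|\tilde u(t)|\le c_2\|\xi\|_{[0,t]}. \tag{9}
$$

Suppose that $c_2\|\xi\|_{[0,t]}\le1$. Then $|x|+|u|\le R+1$ on $[0,t]$. Thus $f$ is bounded there by a fixed constant, and $x$ is $a(2R+3)$-Lipschitz on $[-h_M,t]$. Since

$$
r_k=\int_{I_k}\big(A_h(x_h-x_d)+Ew\big),
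$$

condition (5) holds whenever $I_k\subset[0,t]$.

The integral of $A_h(x_h-x_d)+E(w-\omega)$ over $I_k$ has norm $\tau e_k$. Moreover $\int_{I_{k+1}}E\hat w=\int_{I_k}E\omega+O(\tau^2)$, because $E$ is Lipschitz in time. Incomplete sampling intervals and boundary terms contribute $O(\tau)$. Therefore (6) gives

$$
\Big|\int_s^{s'}f\Big|\le c\sqrt\tau\,(1+s'-s),\qquad0\le s\le s'\le t .
$$

An integration by parts yields $\|\xi\|_{[0,t]}\le c_3\sqrt\tau$, with $c_3$ independent of $t$ and $\tau$. If $c_2c_3\sqrt\tau<1$, the continuity of $\xi$ shows that this bound holds for all $t$. With (9), this proves (8).

For the second statement, take instead $\tilde u=K_0\zeta+K_h\zeta_d$. By (2), the unforced loop halves the norm of its history over some fixed time, uniformly in $\rho$ and $d\in\mathscr H$. Gronwall's inequality bounds the forced response over that time, so (9) holds again. Now $\hat u+\tilde u=K_0x+K_hx_d$, and no simulation is needed.

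The last assertion follows from (8), since a delay-blind controller that keeps $x,u$ uniformly bounded also defines a full-information strategy. $\square$

## 5. Examples

### 5.1. Example 1: Loss of Stabilizability (Two-Sided Bound)

**Proposition 5.1.** *Let $0<\nu,\mu<\infty$ and $0<\delta\le h_M$. There is a second-order periodic system (1), without uncertainty, that is exponentially stabilizable with exact memory but is stabilized by no causal controller using only $x$, $\rho$ and a reading of $h$ with error at most $\delta$.*

*Proof.* Let $P=3+h_M+h_M/\min(\nu,\mu)$ and $G=4/\delta$. Choose $\varepsilon\in(0,1]$ with $4G\varepsilon\max(\nu,\mu)e^{h_M}\le1$. Let $g\ge0$ be smooth, $P$-periodic, supported in $[0,\varepsilon]$ modulo $P$, and of integral one over a period. With $g_i(t)=g(t-i\varepsilon)$, consider

$$
\begin{aligned}
\dot x_1&=-x_1+\tfrac\pi2g_2x_2,\\
\dot x_2&=-x_2-\tfrac\pi2g_2x_1+Ge^Pg_1\,x_1(t-h(t))+g_0u .
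\end{aligned}
$$

This is a system (1) in which $\rho$ runs around a circle with period $P$ and arbitrary phase. In each period the control acts first, the delayed term acts next, and the state is then rotated by a right angle.

For $k\ge1$, the function $e^tx_1(t)$ is constant on $[kP-h_M,kP+2\varepsilon]$. With $X_k=x_1(kP)$, integration gives

$$
X_{k+1}=\upsilon_k+Gm_kX_k,\qquad x_2((k+1)P)=-e^{-P}X_k, \tag{10}
$$

where

$$
\upsilon_k=e^{\varepsilon-P}x_2(kP+\varepsilon),\qquad m_k=\int_{kP+\varepsilon}^{kP+2\varepsilon}g_1(t)e^{h(t)}\,dt .
$$

An exact-memory controller waits for at least one period. On each subsequent $[kP,kP+\varepsilon]$ it applies the constant input, of size $O(|x(kP)|)$, that makes $\upsilon_k=-Ge^{h(kP)}X_k$. Since

$$
|m_k-e^{h(kP)}|\le2\varepsilon\max(\nu,\mu)e^{h_M},
$$

we obtain $|X_{k+1}|\le|X_k|/2$. Thus (2) holds for some $\alpha>0$.

Now take any controller with a $\delta$-accurate reading, and let the reading be identically zero. Start at phase zero with $\phi(s)=(e^{-s},0)$, so that (10) holds from $k=0$ and $X_0=1$.

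On each window of $g_1$, let $h$ equal either $0$ or $\delta$. Both choices are admissible, because there is enough time between windows to move from one value to the other. The state does not depend on $h$ between windows, so $\upsilon_k$ is the same for both choices. One of them therefore gives

$$
|X_{k+1}|\ge\tfrac12G(e^\delta-1)|X_k|\ge2|X_k| .
$$

Making this choice at every step produces an admissible delay and an unbounded solution. $\square$

### 5.2. Example 2: Loss of $\mathcal H_\infty$ Performance (One-Sided Bound)

**Proposition 5.2.** *Let $\nu=\infty$, $0\le\mu<1$ and $G\ge1$. There is an exponentially stable LPV system (1), without uncertainty and with $C_h=0$ and $F=0$, with the following property. For $\phi=0$ and $v=0$, a causal controller using $x,\rho,h$ achieves an $\mathcal L_2$-gain at most $1$, whereas every delay-blind controller has gain at least $G/3$.*

*Proof.* Let $\varepsilon=(1-\mu)h_M/5$. Let $g$ be smooth and supported in $[0,\varepsilon]$, with $\int g^2=1$, and set $g_i(t)=g(t-i\varepsilon)$. Up to time $P=h_M+5\varepsilon$, let

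$$
\begin{aligned}
\dot x_1&=g_0w,&\dot x_2&=g_1\big(Gg_1\,x_1(t-h(t))+w\big)+g_2u,\\
\dot x_3&=\dot g_3x_2,&\dot x_4&=Gg_3(t-h_M)\,x_3(t-h(t)).
\end{aligned}
$$

Afterwards let $\dot x=-\min(t-P,1)x$. The output is $z=(u,\ g_4(t-h_M)x_4)$.

This is an exponentially stable system (1) with $\rho(t)=\min(t+t_0,P+1)$, $t_0\ge0$. A start at rest with $t_0>0$ amounts to a start at $0$ with no disturbance before $t_0$, so it suffices to consider $t_0=0$. Note that $x_3(t)=g_3(t)x_2(3\varepsilon)$.

A controller that knows the delay decides at time $2\varepsilon$.

- Suppose that $h(s)<2\varepsilon$ for some $s\in[\varepsilon,2\varepsilon]$. For $t\ge h_M+3\varepsilon$ we then have $t-h(t)\ge-\varepsilon+(1-\mu)h_M=4\varepsilon$. Hence $x_4\equiv0$, and $u=0$ gives $z=0$.
- Otherwise $x_1(s-h(s))=0$ on $[\varepsilon,2\varepsilon]$, so $|x_2(2\varepsilon)|\le\|w\|_{\mathcal L_2}$. The input $u=-x_2(2\varepsilon)g_2$ gives $x_2(3\varepsilon)=0$ and $\|z\|_{\mathcal L_2}\le\|w\|_{\mathcal L_2}$.

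Now let a delay-blind controller have gain $\gamma$. The scenarios $(h,w)=(0,g_0)$ and $(h,w)=(h_M,\ g_0+Gg_1)$ produce the same state and input up to time $3\varepsilon$. Let $\upsilon=\int g_2u$.

The first scenario gives $|\upsilon|\le\gamma$. In the second, $x_4$ reaches $G(G+\upsilon)$, so $G|G+\upsilon|\le\gamma\sqrt{1+G^2}\le\sqrt2\,G\gamma$. Therefore

$$
G\le|\upsilon|+|G+\upsilon|\le(1+\sqrt2)\gamma\le3\gamma .\qquad\square
$$

## 6. Conclusion

The role of delay information in state-feedback control has been examined for linear systems with one time-varying state delay. For LTI systems, and for LPV systems whose delay rate is bounded on at most one side, measuring the delay changes neither exponential stabilizability nor the supremum of the decay rates. For LPV systems with two finite nonzero rate bounds, the measurement can be indispensable.

For a known plant at rest with a one-sided bound and exact state measurements, a relay estimator also allows exact-memory gains to be implemented without the delay, at an arbitrarily small cost in the peaks of $x$ and $u$ under bounded disturbances. The optimal $\mathcal L_2$-gain cannot be preserved in general. Output feedback and several independent delays have not been treated.

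## Appendix A. Proof of Theorem 4.1

Fix $\beta<\beta_1<\alpha$. A finite-time contraction is first built for each value of $\lambda$. These contractions are then combined by switching.

### A.1. Episodes

In A.1 and A.2, $\lambda$ is fixed and $E=I$. An *episode* is a causal rule $(y,\rho)\mapsto u$ on an interval $[0,S]$, with $S\ge h_M$, for which there are constants $K,\eta>0$ such that:

**(E1)** $|u|\le K$ whatever the data are.

**(E2)** For all $(\rho,h)\in\mathscr P\times\mathscr H$, if $\|y\|_{[-h_M,0]}\le1$ and
$$
b:=\|v\|_{[-h_M,S]}+\int_0^S|w|\le\eta,
$$
then $\|y\|_{[S-h_M,S]}\le e^{-\beta_1S}$.

We show that an episode exists. Let $T_0=2h_M+2$, $T\ge T_0+h_M$ and $S=T+1+h_M$. In all estimates we assume $\|y\|_{[-h_M,0]}\le1$ and $b\le1$, so that $\|\phi\|\le2$.

**The basic rule.** Apply $u=0$ before $T_0$, and let $\psi(s)=y(T_0+s)$ for $s\in[-h_M,0]$. Gronwall's inequality gives $\|\psi\|\le c_1$, with $c_1$ independent of $T$. On $[T_0,T]$, generate causally an admissible delay $d$, to be specified in A.2, and apply

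$$
u(T_0+\cdot)=U_\psi\big(\rho(T_0+\cdot),\,d(T_0+\cdot)\big).
$$

By causality, the way $d$ is continued beyond the current time is irrelevant. After $T$, apply $u=0$. If the data violate $\|\psi\|\le c_1$, apply $u=0$ throughout.

By (2), $|u|\le Mc_1$, which is (E1). Hence $x$ is bounded on $[-h_M,S]$, and

$$
x^\circ(t):=x(t)-\int_0^tw
$$

is $L_0$-Lipschitz on $[0,S]$. The bound and $L_0$ depend on $T$ but not on $d$. On $[0,S]$, both $x$ and $y$ are within $b$ of $x^\circ$. Below, the constants in $O(\cdot)$ depend only on $T$, $M$ and the data of the fixed system.

Define the *defect*

$$
\Delta:=\max_{T_0\le t\le T}\Big|\int_{T_0}^tA_h(x_h-x_d)\Big| .
$$

Let $\hat x$ start from $\psi$ at time $T_0$, with delay $d$, input $u$ and no disturbance. By (2), $|\hat x(t)|\le Mc_1e^{-\alpha(t-T_0)}$ on $[T_0,T]$. The error $\zeta=x-\hat x$ equals $-v$ on $[T_0-h_M,T_0]$ and satisfies

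$$
\zeta(t)=-v(T_0)+\int_{T_0}^t(A\zeta+A_h\zeta_d+w)+\int_{T_0}^tA_h(x_h-x_d).
$$

Gronwall's inequality gives $\zeta=O(b+\Delta)$ up to time $T$. A second application on $[T,S]$, whose length does not depend on $T$, gives

$$
\|y\|_{[S-h_M,S]}\le c_0e^{-\alpha S}+O(b+\Delta), \tag{11}
$$

with $c_0$ independent of $T$. Fix $T$ so large that $c_0e^{-\alpha S}\le\frac12e^{-\beta_1S}$. It remains to make the last term of (11) small.

### A.2. Construction of the Implemented Delay

In Cases 1 and 2, let $t_k=T_0+k\tau$, $I_k=[t_k,t_{k+1}]$ and $\eta=\tau^2$, where $\tau$ is small and $(T-T_0)/\tau$ is an integer.

**Case 1: exactly one of $\nu,\mu$ is finite.** Run the relay estimator from time $T_0$, with $L=aL_0$, $\sigma=\sqrt\tau$ and

$$
e_k=\frac1\tau\Big|y(t_{k+1})-y(t_k)-\int_{I_k}(Ay+A_hy_d+Bu)\Big| .
$$

The vector inside the norm equals $\int_{I_k}A_h(x^\circ_h-x^\circ_d)+O(b)$. Thus (5) holds when $b\le\tau^2$ and $\tau$ is small. Also

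$$
\Big|\int_{I_k}A_h(x_h-x_d)\Big|\le\tau e_k+O(\tau^2),
$$

and an incomplete interval contributes $O(\tau)$. Lemma 3.1 gives $\Delta=O(\sqrt\tau)$, so (E2) follows from (11) for small $\tau$.

**Case 2: $\nu=\mu=\infty$.** For $k\ge-1$, let $q_k=\tau^{-1}\int_{I_k}A_hx_h$. At time $t_{k+1}$ the controller knows

$$
\tilde q_k=\frac1\tau\Big(y(t_{k+1})-y(t_k)-\int_{I_k}(Ay+Bu)\Big)=q_k+O(\tau).
$$

It also knows the curve $\Gamma_k(\theta)=A_h(\lambda,\rho(t_{k+1}))\,y(t_{k+1}-\theta)$, for $\theta\in[0,h_M]$. For $s\in I_k\cup I_{k+1}$,

$$
A_h(\lambda,\rho(s))\,x(s-\theta)=\Gamma_k(\theta)+O(\tau).
$$

Hence $q_k$ lies within $O(\tau)$ of the convex hull of the curve.

By Carathéodory's theorem, the point of this hull nearest to $\tilde q_k$ is a convex combination $\sum_{i=0}^n\omega_i\Gamma_k(\theta_i)$. On $I_{k+1}$, let $d$ stay at $\theta_i$ for a time $\omega_i\tau(1-\tau)$. Use the remaining time $\tau^2$ for affine transitions, starting from $d(T_0)=0$. Then $d$ is admissible and

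$$
\int_{I_{k+1}}A_hx_d=\int_{I_k}A_hx_h+O(\tau^2).
$$

Summation gives $\Delta=O(\tau)$, and (E2) follows.

**Case 3: the system is LTI, $\nu,\mu<\infty$, and $A_hA^jB\ne0$ for some $j\ge0$.** Take the least such $j$, and vectors $\ell,u_0$ with $\ell^TA_hA^jBu_0=1$. For a small $\varepsilon$, take $p$ and $\sigma$ from Lemma 3.2, with $L=\max\{1,\ a|\ell|(L_0+1)\}$.

*Injection of the probe.* Set

$$
\xi=\sum_{i=0}^jA^iBu_0\,p^{(j-i)},\qquad u=\tilde u+u_0p^{(j+1)},\qquad\tilde x=x-\xi,\qquad\tilde y=y-\xi .
$$

Differentiation gives $\dot\xi=A\xi+Bu_0p^{(j+1)}-A^{j+1}Bu_0p$. The minimality of $j$ gives $A_h\xi=A_hA^jBu_0p$. Therefore

$$
\dot{\tilde x}=A\tilde x+A_h\tilde x_h+B\tilde u+\tilde w,\qquad\tilde w=w+A^{j+1}Bu_0\,p+A_hA^jBu_0\,p_h .
$$

No derivative of $p$ occurs in $\tilde w$, so $\tilde w-w=O(\varepsilon)$.

Generate $\tilde u$ from $\tilde y$ by the basic rule. Since $p$ is fixed, (E1) holds. For small $\varepsilon$ and $\eta\le\varepsilon$, the estimates of A.1 apply to the variables with tildes, with $b$ replaced by a quantity $O(\varepsilon)$. Note that $\tilde y=y$ on $[-h_M,0]$ and on $[S-h_M,S]$.

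*Identification.* For small $\varepsilon$, the function $\tilde x(t)-\int_0^tw$ is $(L_0+1)$-Lipschitz. Let $\chi$ be its product with $\ell^TA_h$, which is $L$-Lipschitz, and let $f=\chi+p$. Then both $\ell^TA_hx$ and the measured signal $\varphi:=\ell^TA_hy$ equal $f+O(b)$ on $[0,T]$.

For $\tau\in(0,1]$ and $t\in[h_M+1,T]$, the controller can compute

$$
q(t):=\frac{\ell^T}\tau\Big(y(t)-y(t-\tau)-\int_{t-\tau}^t(Ay+Bu)\Big)=\frac1\tau\int_{t-\tau}^tf_h+O(b/\tau).
$$

Once $p$ is fixed, $f_h$ has a fixed Lipschitz constant. We can thus choose $\tau$, and then $\eta$, so that

$$
\|\varphi-f\|_{[0,T]}\le\sigma/4,\qquad\|q-f_h\|_{[h_M+1,T]}\le\sigma/4 .
$$

Call $h'\in\mathscr H$ *consistent at time $t$* if $\|\varphi_{h'}-q\|_{[h_M+1,t]}\le\sigma/2$. This involves only the data available at time $t$. The true delay is consistent. Any consistent $h'$ satisfies $\|f_{h'}-f_h\|_{[h_M+1,t]}\le\sigma$, so Lemma 3.2 gives $|h'(t)-h(t)|\le3\varepsilon$ when $t\in[T_0,T]$.

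*An admissible estimate.* Let $t_k=T_0+k\varepsilon$. At time $t_k\le T$, pick a consistent $h'$ and set $\hat h_k=h'(t_k)$. If there is none, set $\hat h_k=0$. Let $d(t_0)=\hat h_0$, and let $d(t_{k+1})$ be the point of

$$
J_k=[d(t_k)-\nu\varepsilon,\ d(t_k)+\mu\varepsilon]
$$

nearest to $\hat h_k$. Interpolate affinely. Since $d(t_{k+1})$ lies between $d(t_k)$ and $\hat h_k$, the delay $d$ is admissible for all data.

We claim that $|d(t_{k+1})-h(t_k)|\le3\varepsilon$. This is clear for $k=0$. For $k\ge1$, the interval $J_k$ contains the point $d(t_k)+h(t_k)-h(t_{k-1})$, which by induction is within $3\varepsilon$ of $h(t_k)$. The value $d(t_{k+1})$ lies between this point and $\hat h_k$, and the claim follows.

Thus $d-h=O(\varepsilon)$ on $[T_0,T]$, and the defect of $\tilde x$ is $O(\varepsilon)$. For small $\varepsilon$, (11) gives (E2).

**Case 4: the system is LTI and $A_hA^jB=0$ for all $j\ge0$.** Here $A_h$ vanishes on the reachable subspace of $(A,B)$. In Kalman coordinates, the undisturbed system reads

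$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+A_{h,12}\,x_2(t-h(t))+B_1u,\\
\dot x_2&=A_{22}x_2+A_{h,22}\,x_2(t-h(t)),
\end{aligned}
$$

with $(A_{11},B_1)$ controllable. The input does not affect $x_2$, so (2) gives $|x_2(t)|\le ce^{-\alpha t}\|\phi\|$. Choose $K_1$ so that the eigenvalues of $A_{11}+B_1K_1$ have real parts below $-\alpha$. With $u=K_1x_1$, the whole state obeys a bound of the same form.

In place of the basic rule, use $u=K_1y_1$. Gronwall's inequality gives (11) with $\Delta=0$ and a new constant $c_0$ independent of $S$. Taking $S$ large and then $\eta$ small yields (E2). To obtain (E1), saturate $u$ at a level that is not reached under the hypotheses of (E2).

These four cases cover (a) and (b). The loops are well posed. In Cases 1–3, the input on each sampling interval is determined by $\rho$ and earlier measurements. In Case 4 the feedback is Lipschitz.

### A.3. Switching between Episodes

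Return to system (1), and apply the episode built for $\lambda_0$ to the plant with parameter $\lambda$. This plant is the plant $\lambda_0$ with $E=I$ and disturbance

$$
E(\lambda)w+(A(\lambda)-A(\lambda_0))x+(A_h(\lambda)-A_h(\lambda_0))x_h+(B(\lambda)-B(\lambda_0))u .
$$

When $\|y\|_{[-h_M,0]}\le1$ and $b\le1$, (E1) and Gronwall's inequality bound $x$ and $u$ independently of $\lambda$. The matrices are uniformly continuous. Hence (E2) remains true, with a smaller $\eta$, for all $\lambda$ near $\lambda_0$. By compactness there is a list of $N$ episodes, with common $K$ and $\eta$, such that for each $\lambda\in\Lambda$ one of them satisfies (E2).

**The controller.** Start at $s_0=0$ with the first episode. At time $s_i$, compute

$$
Y_i=\|y\|_{[s_i-h_M,\,s_i]} .
$$

Run the current episode, of length $S$, on the data $y/Y_i$, and multiply its output by $Y_i$. If $Y_i=0$, apply $u=0$. Set $s_{i+1}=s_i+S$. The run *fails* if $Y_{i+1}>e^{-\beta_1S}Y_i$. After a failure, move to the next episode in cyclic order. Otherwise keep the current one.

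**The estimate.** Let $b_i=\|v\|_{[s_i-h_M,\,s_{i+1}]}+\int_{s_i}^{s_{i+1}}|w|$. By (E1) and Gronwall's inequality,

$$
|x|+|y|+|u|\le c(Y_i+b_i)\quad\text{on }[s_i,s_{i+1}). \tag{12}
$$

Fix an episode that satisfies (E2) for the true $\lambda$, and call it *matched*. If it fails, then $Y_i\le b_i/\eta$, by linearity of the plant and shift invariance of $\mathscr P$ and $\mathscr H$. Put $Z_i=e^{\beta_1s_i}Y_i$ and $\bar b_i=e^{\beta_1s_i}b_i$. For some $c\ge1$,

$$
Z_{i+1}\le\begin{cases}Z_i&\text{if the run does not fail},\\ c(Z_i+\bar b_i)&\text{after any failure},\\ c\,\bar b_i&\text{after a failure of the matched episode.}\end{cases}
$$

At any time, at most $N-1$ failures have occurred since the last failure of the matched episode, or since the start if it has never failed. Hence

$$
Z_i\le c^N\Big(Z_0+\sum_{l<i}\bar b_l\Big).
$$

Since $Y_0\le\|\phi\|+b_0$, inequality (12) gives, for $t\in[s_i,s_{i+1})$,

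$$
|x(t)|+|u(t)|\le c\Big(e^{-\beta_1t}\|\phi\|+\sum_{l\le i}e^{-\beta_1(t-s_l)}b_l\Big).
$$

By causality, we may replace $w$ by zero and $v$ by the constant $v(t)$ after time $t$. The terms in $w$ then sum to at most $\int_0^te^{-\beta(t-s)}|w(s)|\,ds$. The terms in $v$ sum to at most the supremum in (3) multiplied by

$$
e^{\beta h_M}\sum_{l\le i}e^{-(\beta_1-\beta)(t-s_l)} .
$$

This factor is bounded because $s_{l+1}-s_l\ge h_M$. This proves (3).

Finally, let $\phi=0$ and $v=0$. By (3), each of $|x(t)|$, $|x_h(t)|$ and $|u(t)|$ is at most $c\int_0^te^{-\beta(t-s)}|w(s)|\,ds$. Young's inequality gives $\|z\|_{\mathcal L_2}\le c\|w\|_{\mathcal L_2}$. $\square$
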